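# Aliasing in Information-Theoretic Experimental Design

Claude

*Autonomous unpublished manuscript*

**An experimenter who always presents the most informative stimulus soon presents nearly the same stimulus on most trials. Distant parameter values that predict the same response to this stimulus ("aliases") then become hard to rule out. We ask how quickly they are ruled out. We treat smooth models with a scalar parameter, finite-valued exponential-family responses, and a unique, nondegenerate Fisher-optimal stimulus. For almost every true parameter with nondegenerate aliases, the aliases have posterior mass $N^{-\max(1,\gamma)+o(1)}$ after $N$ trials, where $\gamma$ is explicit. If $\gamma>1$, the stimuli converge and the posterior variance attains the information bound. If $\gamma<1$, the stimuli never settle and the rescaled variance is unbounded. For nondegenerate single-peaked tuning curves on the circle, the transition occurs when the slopes of the two flanks are in the ratio $\sqrt2-1$. For symmetric curves, under further nondegeneracy conditions, the sampler locks onto one flank and the exponent is 2. As a consequence, information maximization can have arbitrarily larger Bayes risk than nonadaptive sampling.**

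## 1 Introduction

An adaptive experiment has two tasks: to refine the current estimate, and to make sure that no quite different explanation of the data has been overlooked. A popular strategy addresses both by maximizing, on each trial, the mutual information between the unknown parameter $\theta$ and the next response (Lindley, 1956; MacKay, 1992; Kontsevich & Tyler, 1999). Paninski (2005) showed that it performs the first task optimally. The posterior $p_N$ approaches a gaussian in variation distance, and for scalar $\theta$ this gaussian has variance $\sigma^2_{info}/N$, where $1/\sigma^2_{info}$ is the largest available Fisher information.

How well does it perform the second task? Consider locating the peak of a neuron's tuning curve. The best stimulus lies on the steep flank, but a curve shifted so that its other flank passes through the same point predicts the same response. Appendix A.2 of Paninski (2005) gives a two-stimulus example of such an ambiguity, with a scaling argument suggesting that the false mode keeps mass of order $1/N$. Kujala (2016), who gave complete almost sure proofs of the local theory, took this rate to be the general one. He observed that such modes may contribute to every posterior moment, and stated his optimality theorem for the covariance within a neighborhood of the true parameter.

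Related work on plug-in designs excludes the ambiguity by identifiability conditions (Freise, Gaffke, & Schwabe, 2019; Li & Zhao, 2024). Pázman and Pronzato (2014) modify the design criterion to guard against it. To our knowledge, the actual decay rate under information maximization has not been determined.

Here we determine it for scalar $\theta$, under the regularity conditions of section 2. The rate is not always $1/N$, and the distinction decides whether the posterior variance obeys the gaussian approximation. One ingredient comes from stochastic approximation: stimuli that track an efficient estimate have total squared fluctuation of order $\log N$, which is enough to reveal a slope (Lai & Robbins, 1979, 1981). Our main work is to understand how this incidental evidence interacts with a sampler that also seeks evidence deliberately. Section 3 treats tuning curves, and section 4 gives the consequences for risk.

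## 2 Results

We assume the following throughout.

1. $\Theta$ is a circle or a finite union of disjoint compact intervals. The prior $p_0$ has a smooth, positive density.
2. The stimulus set $X$ is a compact subset of a Euclidean space.
3. The response takes finitely many real values, with $p(y|x,\theta)=\nu(y)e^{\eta y-\psi(\eta)}$. Here $\nu>0$, and $\eta=\eta(x,\theta)$ is smooth, with $x$ ranging over the ambient space.
4. Any two distinct parameters have different mean responses $f(x,\theta)$ at some $x\in X$.

Binary responses and truncated Poisson counts are included. The stimulus $x_{N+1}$ maximizes the information gain $G_N(x)=I(y;\theta|x)$, computed under $p_N$. Ties are broken by any measurable, possibly randomized, rule.

Let $I_\theta(x)$ be the Fisher information. We call an interior point $\theta_0$ *regular* if two conditions hold. First, there are $c>0$ and a smooth map $\theta\mapsto x^*(\theta)\in X$ such that, for $\theta$ near $\theta_0$,

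$$I_\theta(x^*(\theta))-I_\theta(x)\ge c\,|x-x^*(\theta)|^2\qquad\text{for all }x\in X. \tag{2.1}$$

Second, with $x^*=x^*(\theta_0)$, every solution $\theta$ of $f(x^*,\theta)=f(x^*,\theta_0)$ is interior and has $\partial_\theta f(x^*,\theta)\ne0$.

The solutions other than $\theta_0$ are the *aliases* $\theta_1,\dots,\theta_K$. Put $J=I_{\theta_0}(x^*)=1/\sigma^2_{info}$ and

$$\gamma_j=\frac12\left(\frac{\frac{d}{d\theta}\big[f(x^*(\theta),\theta_j)-f(x^*(\theta),\theta_0)\big]_{\theta=\theta_0}}{\partial_\theta f(x^*,\theta_0)}\right)^2,\qquad \gamma=\min_j\gamma_j .$$

The proofs of the next two theorems are in appendix A.

**Theorem 1 (Decay exponent).** *For almost every regular $\theta_0$ with at least one alias, and any neighborhood $U$ of $\theta_0$ whose closure contains no alias,*

$$p_N(U^c)=N^{-\max(1,\gamma)+o(1)}\qquad\text{almost surely.}$$

Let $V_N=\inf_a\int \mathrm{dist}(\theta,a)^2\,dp_N$ be the posterior variance.

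**Theorem 2 (Phase transition).** *In the setting of theorem 1:*

*(a) If $\gamma>1$, then almost surely $x_N\to x^*$ and $NV_N\to\sigma^2_{info}$.*

*(b) If $\gamma<1$, then almost surely $x_N$ does not converge and $\limsup NV_N=\infty$, although only $O(\log N)$ of the first $N$ stimuli lie outside any given neighborhood of $x^*$.*

*(c) If $\gamma<1$ and no $\gamma_j$ equals 1, then $Np_N(U^c)$ and $NV_N-\sigma^2_{info}$ are bounded away from 0 and $\infty$ in probability. That is, for each $\epsilon>0$, both lie in a fixed compact subset of $(0,\infty)$ with probability at least $1-\epsilon$ for all large $N$.*

The intuition is as follows. The sampler aims at $x^*(\hat\theta_N)$, where $\hat\theta_N$ is the current estimate, and so misses $x^*$ by order $N^{-1/2}$. These misses supply $\gamma_j\log N$ nats of evidence against alias $j$. Refining the estimate gains about $1/(2N)$ nats per trial, so an alias attracts the sampler's attention when its mass reaches order $1/N$. If $\gamma>1$, the aliases fade before that happens. If $\gamma<1$, the sampler must keep returning to them, and it pushes them down only until they lose its attention again. A mass of order $1/N$ is invisible in variation distance, but it contributes to the variance at leading order.

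For finite $X$, the map $x^*(\cdot)$ is locally constant and $\gamma=0$. This confirms the $1/N$ scaling proposed by Paninski (2005) for regular models with finitely many stimuli.

## 3 Applications

Let $X=\Theta$ be the circle, with uniform prior and $f(x,\theta)=F(x-\theta)$. We take $F$ to be single-peaked, in the sense that $F'$ vanishes only at one maximum and one minimum. Write $I(t)$ for the Fisher information at offset $t=x-\theta$.

**3.1 Asymmetric Tuning Curves.** Suppose that $I$ has a unique maximizer $t_0$, with $I''(t_0)<0$. Let $t_1$ be the point on the other flank with $F(t_1)=F(t_0)$, and let

$$r=|F'(t_1)/F'(t_0)|\in(0,1).$$

Every $\theta_0$ is regular, with $x^*(\theta)=\theta+t_0$ and the single alias $\theta_0+t_0-t_1$. The two slopes have opposite signs, so $\gamma=(1+r)^2/2$.

**Corollary 1.** *For such a curve and almost every $\theta_0$, the decay exponent is $\max\{1,(1+r)^2/2\}$. Theorem 2a applies if $r>\sqrt2-1$, and theorems 2b and 2c apply if $r<\sqrt2-1$.*

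The threshold does not depend on the response family. For an example, take binary responses and

$$F(t)=\tfrac12+\tfrac12\sin(\sin t+b\sin 2t),\qquad 0<b<\tfrac12 .$$

Then $I(t)=(\cos t+2b\cos2t)^2$, $t_0=0$, $t_1=\pi$, and $\gamma=2/(1+2b)^2$. The transition is at $b=(\sqrt2-1)/2$.

**3.2 Symmetric Tuning Curves.** An even $F$, as in the first illustration of Paninski (2005), has two optimal stimuli and violates equation 2.1. Alternating between them would generically eliminate the aliases exponentially fast, at no cost in Fisher information. The sampler does not do this.

**Theorem 3 (Symmetry breaking).** *Let $F$ be even and single-peaked. Suppose that $I$ has exactly two maximizers $\pm t_0$, with $0<t_0<\pi$, $t_0\neq\pi/2$, and $I''(t_0)<0$. Suppose also that the response at offset $t_0$ has nonzero third central moment (for binary responses, $F(t_0)\ne1/2$). Then for almost every $\theta_0$, almost surely:*

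*(a) There is a random sign $s$ such that all but $O(\log N)$ of the first $N$ stimuli lie in any given neighborhood of $\theta_0+st_0$.*

*(b) $p_N(U^c)=N^{-2+o(1)}$ for every sufficiently small neighborhood $U$ of $\theta_0$.*

Sampling one flank skews the posterior, and the skew makes that same flank more informative, by a margin of order $N^{-2}$. The proof is in appendix B.

## 4 Negative Examples

The Bayes risk below is the prior-averaged risk of the best estimator. Lower bounds on it therefore apply to every method of analyzing the data.

**4.1 Tuning Curves.** Put $r=1$ in the symmetric case.

**Corollary 2.** *Consider the models of corollary 1 and theorem 3.*

*(a) If $\alpha>\max\{2,(1+r)^2\}$, then for the loss $\mathrm{dist}^\alpha$, the ratio of the Bayes risk under information maximization to that under uniform i.i.d. sampling tends to infinity.*

*(b) If $r<\sqrt2-1$, then $\liminf N\,EV_N>\sigma^2_{info}$, although a two-stage design attains mean-square error $(\sigma^2_{info}+o(1))/N$.*

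*Proof.* Any estimate is far from either $\theta_0$ or its alias, so the posterior expected loss is eventually at least $c\,p_N(U^c)$. Under the condition in (a), $N^{\alpha/2}p_N(U^c)\to\infty$. Fatou's lemma shows that $N^{\alpha/2}$ times the risk diverges.

Under i.i.d. sampling, $N^{-1}\sum_n y_ne^{ix_n}$ has mean $e^{i\theta}\hat F$, where $\hat F$ is the first Fourier coefficient of $F$. This coefficient is nonzero: $F$ minus its average changes sign exactly twice, and so has positive inner product with some trigonometric polynomial of degree one. By Hoeffding's inequality, the resulting estimate of $\theta$ has risk $O(N^{-\alpha/2})$.

The inequality in (b) follows from theorem 2c and Fatou's lemma. For the two-stage design, use $\lceil\sqrt N\rceil$ i.i.d. trials to obtain $\tilde\theta$ with error below $N^{-1/8}$, except with probability $O(e^{-cN^{1/4}})$. Spend the remaining trials at $\tilde\theta+t_0$, and invert $F$ near $t_0$. $\square$

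**4.2 Two-Interval Model.** Even for squared error, the loss relative to i.i.d. sampling can be arbitrarily large. Adapting the example of Paninski (2005), let $\Theta=[0,1]\cup[L,L+1]$ with $L\ge 2$ and uniform prior. Let $X=\{0,1\}$, with binary responses. Set $f(0,\theta)=1/4+u/2$, where $u\in[0,1]$ is the position of $\theta$ within its interval. Let $f(1,\theta)$ be $1/3$ on the first interval and $2/3$ on the second.

Every interior point is regular, with $\gamma=0$, and the law of the experiment does not depend on $L$. Theorem 2c therefore gives $\liminf N\,EV_N\ge c(L-1)^2$, with $c$ independent of $L$. Uniform i.i.d. sampling identifies the interval with exponentially small error, so its limiting rescaled risk is bounded independently of $L$.

## 5 Directions

At $\gamma=1$ we have found the exponent but not the behavior of $NV_N$. For $\gamma<1$, we expect $Np_N(U^c)$ to have a limit law, which would give the exact excess risk. Vector parameters are also open. There the chosen stimulus depends on the shape of the posterior covariance as well as on the estimate, and this should change the formula for $\gamma$.

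## Appendix A: Proofs

Let $P$ be the joint law with $\theta$ drawn from the prior. Unless $P$ is mentioned, probabilities are conditional on $\theta_0$. The field $\mathcal F_n$ contains the first $n$ trials and the choice $x_{n+1}$. The positive constants $c,C$ are deterministic and may depend on $\theta_0$.

Write $D(\theta;\theta'|x)=\mathrm{KL}(p(\cdot|x,\theta)\|p(\cdot|x,\theta'))$. Response probabilities are bounded below, so divergences between their mixtures are comparable to squared Euclidean distances. If $q$ is the predictive distribution at $x$ and $\pi$ is any positive distribution of the response, then

$$G_n(x)=\int \mathrm{KL}(p(\cdot|x,\theta)\|\pi)\,dp_n-\mathrm{KL}(q\|\pi). \tag{A.1}$$

Taking $\pi=q$ gives $G_n(x)\ge c\,\mathrm{Var}_{p_n}f(x,\theta)$.

Let $\ell_n(\theta)$ be the log likelihood ratio against $\theta_0$. It is $Cn$-Lipschitz, so $\int e^{\ell_n}dp_0\ge c/n$, uniformly in $\theta_0$. The martingale strong law and equicontinuity give, almost surely,

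$$\frac1n\Big[\ell_n(\theta)+\sum_{i\le n}D(\theta_0;\theta|x_i)\Big]\to0 \tag{A.2}$$

uniformly in $\theta$, and likewise for each $\theta$-derivative.

**A.1 Consistency.** The first lemma is a version of results of Paninski (2005) and Kujala (2016). We include a short proof.

**Lemma 1.** *For almost every $\theta_0$ with $J=\max_xI_{\theta_0}(x)>0$, almost surely $p_n$ concentrates at $\theta_0$. Moreover, for each $\epsilon>0$, only $o(n)$ of the first $n$ stimuli have $I_{\theta_0}(x_i)\le J-\epsilon$.*

*Proof.* Under $P$, the sum $\sum_{n<N}EG_n(x_{n+1})$ is the information in $N$ trials, which equals $-E\log\int e^{\ell_N}dp_0\le\log(CN)$. Hence the nonincreasing sequence $E\,\mathrm{Var}_{p_n}f(x,\theta)$ tends to zero for each $x$. Countably many of the functions $f(x,\cdot)$ separate points, so $\theta$ is almost surely a function of the data. Martingale convergence gives consistency.

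Now let $U$ be the open interval of radius $\rho$ about $\theta_0$. Let $m=p_n(U^c)$, and let $\mu$ and $v$ be the posterior mean and variance given $U$. Apply equation A.1 with $\pi=p(\cdot|x,\mu)$, first to the posterior given $U$ and then to $p_n$. By concavity of the gain in the posterior, and Taylor expansion,

$$\tfrac12(1-m)v(J-C\rho)\le G_n(x_{n+1})\le\tfrac12(1-m)v\big(I_{\theta_0}(x_{n+1})+C\rho\big)+\int_{U^c}D(\theta;\mu|x_{n+1})\,dp_n ,$$

with $C$ independent of $\rho$. Fix $\rho$ small relative to $\epsilon$. The Lipschitz bound on $\ell_n$ gives $v\ge c/n^2$. Also $G_n(x_{n+1})\ge cm$ for large $n$, since by compactness finitely many stimuli uniformly separate $U^c$ from $\theta_0$.

Thus, on a late trial with $I_{\theta_0}(x_{n+1})\le J-\epsilon$, the last integral is at least $c\max(m,n^{-2})$. It follows that the set $\{\theta:D(\theta;\mu|x_{n+1})\ge c\}$ has mass at least $c/n^2$, and so contains a point $\theta$ with $\ell_n(\theta)\ge-C\log n$. Since $\mu\to\theta_0$, we have $D(\theta_0;\theta|x)\ge c$ for all $x$ in a ball of fixed radius about $x_{n+1}$. By equation A.2, only $o(n)$ earlier stimuli lie in this ball. Cover $X$ by finitely many sets of smaller diameter, and apply this to the last such trial in each set. $\square$

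**A.2 Shape of the Posterior.** Fix a regular $\theta_0$ to which lemma 1 applies. Choose $\rho$ so small that:

- the intervals $U_j=[\theta_j-\rho,\theta_j+\rho]$, $0\le j\le K$, are disjoint and interior;
- equation 2.1 holds on $U_0$, and $D(\theta_0;\cdot|x^*)$ has positive second derivative on each $U_j$;
- each $j\ge1$ has a stimulus $x^j$ with $f(x^j,U_j)$ and $f(x^j,U_0)$ disjoint.

Let $H_n$ be the negative log posterior density, $\hat\theta_j$ its minimizer on $U_j$, $e_j=\hat\theta_j-\theta_j$, and $m_j=p_n(U_j)$. We suppress the index $n$ where possible. When time is the only index, we write $e_n$ for $e_0$ at time $n$.

Let $S_{j,n}$ be the martingale part of $\ell_n'(\theta_j)$, and set

$$A_n=\sum_{i\le n}|x_i-x^*|,\qquad T_n=1+\frac1n\Big(A_n^2+\sum_{j=0}^KS_{j,n}^2\Big).$$

The expected score at $\theta_j$ is $O(|x-x^*|)$, and it is zero for $j=0$. So if $H_n''\ge cn$ on each $U_j$, then

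$$|e_0|\le C(|S_{0,n}|+1)/n,\qquad ne_j^2\le CT_n. \tag{A.3}$$

Call $n$ *good* if it exceeds a sufficiently large constant and all of the following hold:

- $H_n''\ge cn$ on each $U_j$;
- $|e_j|\le\rho/2$ for all $j$, and $|e_0|\le n^{-1/4}$;
- $m_0\ge1/2$, and the mass outside $\bigcup_j U_j$ is at most $e^{-cn}$.

Lemma 1 gives $A_n=o(n)$. By equation A.2, $H_n/n$ then converges to $D(\theta_0;\cdot|x^*)$, with derivatives, up to an additive constant. Together with equation A.3 and Azuma's inequality, this shows that almost surely all large $n$ are good. Also $e_j\to0$ and $H_n''(\hat\theta_0)/n\to J$.

For $j\ge1$, define the rescaled odds

$$w_j=n\,m_j/m_0,\qquad w=\sum_{j\ge1}w_j .$$

At good $n$, the function $H_n-H_n(\hat\theta_j)$ is comparable to $n(\theta-\hat\theta_j)^2$ on $U_j$. Hence $m_j\asymp n^{-1/2}e^{-H_n(\hat\theta_j)}$, and

$$\log w_{j,n}=\log n+\ell_n(\theta_j)+O(T_n). \tag{A.4}$$

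Let $E_j$ denote posterior expectation given $U_j$, and put $t=\theta-\hat\theta_j$. Then $E_j|t|^k=O(n^{-k/2})$. Integration by parts gives $E_j[t^kH_n']=kE_jt^{k-1}+O(e^{-cn})$. Substituting $H_n'=H_n''(\hat\theta_j)t+O(nt^2)$ for $k=0,1,2$ yields

$$E_jt=O(n^{-1}),\qquad E_jt^2=\frac{1+O(n^{-1/2})}{H_n''(\hat\theta_j)},\qquad E_jt^3=O(n^{-2}).$$

Let $q_j(\cdot|x)$ and $G^j(x)$ be the predictive distribution and the gain given $U_j$. Taylor expansion and equation A.1, with $\pi=p(\cdot|x,\hat\theta_j)$, give

$$q_j(\cdot|x)=p(\cdot|x,\hat\theta_j)+O(n^{-1}),\qquad G^j(x)=\tfrac12I_{\hat\theta_j}(x)\,E_jt^2+O(n^{-2}). \tag{A.5}$$

Both error bounds also hold for the first derivatives in $x$.

**A.3 The Sampler's Choice.** Put $d_j(x)=|q_j(\cdot|x)-q_0(\cdot|x)|$, and define

$$d_j=d_j(x_{n+1}),\qquad h_n=x_{n+1}-x^*(\hat\theta_0),\qquad g_n=\sum_{j\ge1}\min(w_j,1)\,d_j^2 .$$

Thus $h_n$ is the sampler's departure from the plug-in stimulus.

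**Lemma 2.** *There is a constant $L\geq1$ such that, at good $n$: (a) $w\ge L$ implies $g_n\ge c$; and (b) $|h_n|^2\le C(g_n+n^{-2})$.*

*Proof.* Condition on which interval contains $\theta$. The chain rule gives

$$G_n(x)=\sum_{j\ge0}m_jG^j(x)+\Lambda(x)+O(e^{-cn}),\qquad \Lambda(x)\asymp\sum_{j\ge1}m_jd_j(x)^2. \tag{A.6}$$

Here $\Lambda=\sum_j m_j\mathrm{KL}(q_j\|\bar q)$, with $\bar q$ the normalized mixture of the $q_j$. Replacing $\bar q$ by $q_0$ gives the upper bound on $\Lambda$. Keeping only the terms $0$ and $j$, and using $m_0\ge m_j$, gives the lower bound.

Comparison of $x_{n+1}$ with each $x^j$ gives $cw\le C+C\sum_j w_jd_j^2$. For $w\ge L$ with $L$ large, this yields $\sum_j(w_j/w)d_j^2\ge c$. Since $w_j/w\le\min(w_j,1)$, part (a) follows. Part (b) then holds for $w\ge L$ because $X$ is bounded.

If $w\le L$, the term $\sum_{j\geq1}m_jG^j$ has Lipschitz constant $O(n^{-2})$. Comparing $x_{n+1}$ with $x^*(\hat\theta_0)$, and using equations 2.1 and A.5,

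$$0\le-\frac{c|h_n|^2}{n}+\frac{C|h_n|}{n^2}+C\sum_{j\ge1}m_jd_j^2+Ce^{-cn}.$$

Since $w_j\le L\min(w_j,1)$, this gives (b). $\square$

**A.4 Stability.** Call a random array $R=R(n,N)$, $n\le N$, *negligible* if:

1. $\max_{n\le N}|R|=o(\log N)$ almost surely; and
2. for each $\epsilon>0$, $\max_{n\le N}\{|R|-\epsilon\log(N/n)\}$ is bounded above in probability.

Below, $R$ denotes a negligible array that may change from line to line. Finite random variables are negligible, so we may ignore the finitely many $n$ that are not good.

A *block* is a set of times $[2^l,2^{l+1})$. We use two criteria.

First, $|Z_n|+|Z_N|$ is negligible if the block maxima of $|Z_n|$ have bounded second moments. Indeed, Chebyshev's inequality bounds the relevant probabilities by the summable sequences $C/(\epsilon l)^2$ and $C/(a+\epsilon k)^2$, where $k$ counts blocks backward from $N$ and $a$ is a large threshold.

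Second, $M_N-M_n$ is negligible if $M$ is a martingale whose block increments have bounded variance. Property 1 is the martingale strong law. For property 2, apply Doob's inequality to the last $2^k$ blocks, and sum the bounds $C2^k/(a+\epsilon2^k)^2$ over $k$.

Write $D_j(x)=D(\theta_0;\theta_j|x)$.

**Lemma 3.** *Almost surely $J\sum_{i<N}e_i^2\sim\log N$. Moreover, with sums over $n\le i<N$:*

*(a) $J\sum e_i^2\le\log(N/n)+R$;*

*(b) $\log(1+w_N)\le R$;*

*(c) $\sum(|h_i|^2+T_i/i)\le C\log(N/n)+R$;*

*(d) $\log w_{j,N}-\log w_{j,n}=\log(N/n)-\sum D_j(x_{i+1})+R$.*

*Proof.* We begin with a calculation of the Lai–Robbins type. Let $S$ be one of the martingales $S_j$, with bounded increments $z_{i+1}$ of conditional variance $v_i$. Then

$$\frac{S_i^2}{i(i+1)}=\frac{v_i}{i+1}+\frac{S_i^2}{i}-\frac{S_{i+1}^2}{i+1}+\frac{2S_iz_{i+1}+z_{i+1}^2-v_i}{i+1}.$$

The last term is a martingale difference with variance $O(1/i)$. The block maxima of $S_i^2/i$ have bounded second moments, by Doob's inequality. So

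$$\sum\frac{S_i^2}{i(i+1)}=\sum\frac{v_i}{i+1}+R. \tag{A.7}$$

For $j=0$, we have $v_i=I_{\theta_0}(x_{i+1})\le J$, and $v_i\to J$ in Cesàro mean. Since $e_i=(1+o(1))(S_{0,i}+O(1))/(iJ)$, the first claim and (a) follow.

Next we use a drift argument in the manner of Hajek (1982). Let $\Phi_n=\sum_{j\ge1}\log(1+\sqrt{w_{j,n}})$. Bayes' rule gives $w_{j,n+1}=(1+1/n)w_{j,n}Z$, where $Z=q_j/q_0$ is evaluated at the new trial. The increment of the $j$th summand is therefore at most

$$\frac1n+\frac{\sqrt{w_j}}{1+\sqrt{w_j}}\,(\sqrt Z-1).$$

We have $|\sqrt Z-1|\le Cd_j$. Under $q_0$, the mean of $\sqrt Z-1$ is minus half a squared Hellinger distance, hence at most $-cd_j^2$. The true response law differs from $q_0$ by $O(|e_n|+1/n)$, so the true conditional mean is at most $-cd_j^2+C(e_n^2+n^{-2})$. The factor $\sqrt{w_j}/(1+\sqrt{w_j})$ lies between $\frac12\min(w_j,1)$ and $\min(w_j,1)^{1/2}$. Thus, at good $n$,

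$$\Phi_{n+1}\le\Phi_n-cg_n+C(e_n^2+1/n)+\xi_{n+1}, \tag{A.8}$$

where $\xi_{n+1}$ is a martingale difference with $|\xi_{n+1}|\le C\sqrt{g_n}$.

Fix $n_0$, and let $\tau$ be the first $n\ge n_0$ that is not good. The events $\{\tau=\infty\}$ exhaust the probability space as $n_0\to\infty$, so it suffices to work on one of them and stop all processes at $\tau$.

For small $\lambda>0$, equation A.8 and Hoeffding's lemma give

$$E[e^{\lambda\Phi_{n+1}}|\mathcal F_n]\le e^{\lambda\Phi_n}\exp(-\lambda cg_n/2+Cn^{-1/2})\le(1-c')e^{\lambda\Phi_n}+C.$$

The last step uses lemma 2a when $w\ge L$, and boundedness of $\Phi_n$ otherwise. Hence $\sup_nE[e^{\lambda\Phi_n};\tau>n]<\infty$.

Now sum equation A.8 over a block, up to $\tau$. By equation A.3, the block sums of $e_n^2+1/n$ have bounded second moments. Taking expectations shows that the block sums of $g_n$ have bounded means, so the block sums of $\xi$ have bounded variances. Returning to equation A.8, we find that the block sums of $g_n$ and the block maxima of $\Phi_n$ have bounded second moments. This proves (b).

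By lemma 2b,

$$|x_{n+1}-x^*|^2\le C(g_n+e_n^2+n^{-2}),$$

so the block sums $a_l$ of the left side have bounded second moments. Cauchy–Schwarz gives $A_n\le C+\sum_{l\le\log_2n}2^{l/2}a_l^{1/2}$. By Minkowski's inequality, $E[A_n^4;\tau=\infty]\le Cn^2$. So $T_n+T_N$ is negligible. The martingale part of $\ell_n(\theta_j)$ has increments $O(|x_n-x^*|)$, and so satisfies the second criterion. Equation A.4 now gives (d).

Finally, summing equation A.8 from $n$ to $N$, and using (a) and lemma 2b, bounds $\sum|h_i|^2$ as claimed in (c). The constant here does not depend on $n_0$. Hardy's inequality gives

$$\sum A_i^2/i^2\le CA_n^2/n+C\sum|x_{i+1}-x^*|^2 .$$

Together with equation A.7, this bounds $\sum T_i/i$. $\square$

**A.5 Evidence Against an Alias.** The divergence $D_j(x)$ equals $(f(x,\theta_j)-f(x,\theta_0))^2$ times a smooth positive function. So $D_j=\zeta_j^2$, with $\zeta_j$ smooth and $\zeta_j(x^*)=0$. Expanding around $x^*$,

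$$\zeta_j(x_{n+1})=\beta_je_n+\nabla\zeta_j(x^*)\cdot h_n+O(e_n^2+|h_n|^2),\qquad \beta_j^2=\gamma_jJ. \tag{A.9}$$

The value of $\beta_j$ follows from $D_j\sim(f(x,\theta_j)-f(x,\theta_0))^2/(2\psi'')$ and $J=(\partial_\theta f)^2/\psi''$.

The next lemma says that the sampler's departures cannot cancel its estimation error. It is in the spirit of Rissanen's (1986) lower bound on prediction error.

**Lemma 4.** *For almost every regular $\theta_0$, almost surely $\sum_{i<N}D_j(x_{i+1})\ge(\gamma_j-o(1))\log N$.*

*Proof.* Define $\tilde h_n$ like $h_n$, but using the global posterior mode and a measurable selection of the maximizer of $I_\theta$. Then $\tilde h_n$ is a bounded function of the data alone, and $\tilde h_n=h_n$ eventually.

Let $\bar f_n=\int f(x_{n+1},\theta)\,dp_n$, and consider the two sums

$$\sum_{n<N}\tilde h_n(y_{n+1}-\bar f_n),\qquad\sum_{n<N}\tilde h_n\big(y_{n+1}-f(x_{n+1},\theta_0)\big).$$

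The first is a martingale under $P$, and the second is a martingale given $\theta_0$. Each is therefore almost surely $O(1)+o(\sum|\tilde h_n|^2)$ under its own law. For the first sum, this also holds given almost every $\theta_0$. Subtracting, and using lemma 3c,

$$\sum_{n<N}h_n\big(\bar f_n-f(x_{n+1},\theta_0)\big)=o(\log N).$$

By equation A.5,

$$\bar f_n-f(x_{n+1},\theta_0)=\partial_\theta f(x^*,\theta_0)\,e_n+O\big(e_n^2+|e_n||h_n|+(1+w_n)/n\big).$$

Lemma 3 gives $\sum_{n<N}(e_n^2+|h_n|^2)=O(\log N)$ and $w_n\le n^{o(1)}$. Since $e_n\to0$, the error terms contribute $o(\log N)$; for the last of them, use Cauchy–Schwarz. Hence $\sum_{n<N}h_ne_n=o(\log N)$.

Now square equation A.9, using $(a+b)^2\ge a^2+2ab$ with $a=\beta_je_n$. The cross terms sum to $o(\log N)$, and $\beta_j^2\sum_{n<N} e_n^2\sim\gamma_j\log N$. $\square$

**Lemma 5.** *For each $\epsilon>0$ there is $\delta>0$ such that, whenever $w_i\le\delta$ for all $n\le i<N$,*

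$$\log w_{j,N}\ge\log w_{j,n}+(1-\gamma_j-\epsilon)\log(N/n)-R .$$

*Proof.* Equations A.3 and A.5 give $d_j^2\le C(|h_i|^2+T_i/i)$. If $w_i\le\delta$ and $\delta$ is small, lemma 2b then yields $|h_i|^2\le C\delta T_i/i+Ci^{-2}$. By equation A.9,

$$D_j(x_{i+1})\le(\gamma_j+\epsilon/2)Je_i^2+C_\epsilon(|h_i|^2+e_i^4).$$

The series $\sum e_i^4$ converges almost surely. Apply lemma 3a, 3c, and 3d, with $\delta$ small relative to $\epsilon/C_\epsilon$. $\square$

**A.6 Proof of Theorem 1.** Take $\rho$ small enough that $U_0\subset U$ and the other $U_j$ miss $U$. Then

$$Np_N(U^c)=(1+o(1))w_N+O(Ne^{-cN}).$$

Lemmas 3 and 4 give the upper bounds

$$w_N\le N^{o(1)},\qquad w_{j,N}\le N^{1-\gamma_j+o(1)}. \tag{A.10}$$

If $\gamma>1$, then $w_N\to0$, and lemma 5 supplies the matching lower bound.

Suppose $\gamma\le1$. Fix $\epsilon$ and the corresponding $\delta$. If $w_i\le\delta$ for all large $i$, lemma 5 gives $w_N\ge N^{1-\gamma-\epsilon-o(1)}$, which suffices. For $\gamma<1$ and $\epsilon<1-\gamma$, this case is in fact impossible.

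Otherwise, let $n\le N$ be the last time with $w_n>\delta$, so that $n\to\infty$ with $N$. Some $j$ has $w_{j,n}>\delta/K$. For large $n$, equation A.10 forces $\gamma_j\le1$. One trial changes $w_j$ by a bounded factor, so lemma 5, applied from time $n+1$, gives

$$\log w_{j,N}\ge\log(c\delta)+(1-\gamma_j-\epsilon)\log(N/n)-R. \tag{A.11}$$

Thus $w_N\ge N^{-\epsilon-o(1)}$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

**A.7 Proof of Theorem 2.** The minimizer defining $V_N$ tends to $\theta_0$. Splitting the integral over the $U_j$ therefore gives

$$NV_N=(1+o(1))\Big(\sigma^2_{info}+\sum_{j\ge1}w_{j,N}\,\mathrm{dist}(\theta_j,\theta_0)^2\Big). \tag{A.12}$$

For (a), we have $w_N\to0$, so $h_N\to0$ by lemma 2b. Both claims follow.

For (c), lemma 3b shows that $w_N$ is bounded in probability. Choose $\epsilon$ so that $\gamma_j+2\epsilon<1$ whenever $\gamma_j<1$. Equation A.11 and property 2 of $R$ then show that $\log w_N$ is bounded below in probability. Now use equation A.12.

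For (b), section A.6 shows that $\limsup w_N>0$. We claim that the limit superior is infinite. Fix an interval $U$ with rational endpoints, and let $m_n=p_n(U^c)$. Under $P$, this is a martingale with limit in $\{0,1\}$, and $m_{n+1}\le Cm_n$. For $n>a$, stop it when it first reaches $a/n$ after time $n$. Optional stopping gives

$$P(l\,m_l\ge a\text{ for some }l\ge n\mid\mathcal F_n)\ge\min\{1,\,nm_n/(Ca)\}.$$

The left side converges almost surely to the indicator that $l\,m_l\ge a$ infinitely often (Blackwell & Dubins, 1962, theorem 2). So $\limsup nm_n$ is $P$-almost surely either $0$ or $\infty$. This proves the claim for almost every $\theta_0$, and equation A.12 gives $\limsup NV_N=\infty$.

By lemma 2a, some $d_j$ exceeds $c$ infinitely often. Since $d_j\le C|x_{n+1}-x^*|+o(1)$, the stimuli do not converge to $x^*$. By lemma 1, they have no other limit. The $O(\log N)$ count follows from $\sum_{i\le N}|x_i-x^*|^2=O(\log N)$. $\square$

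## Appendix B: Symmetry Breaking

We prove theorem 3. Let $s_i=\pm1$ record which of $\theta_0\pm t_0$ is nearer to $x_i$, and put $B_n=\sum_{i\le n}s_i$. Write $D_\pm=D(\theta_0;\cdot\,|\theta_0\pm t_0)$. By lemma 1 and equation A.2,

$$H_n=\tfrac12(n+B_n)D_++\tfrac12(n-B_n)D_-+\text{const}+o(n), \tag{B.1}$$

with derivatives. The estimates of section A.2 therefore hold on $U_0$. We write $\hat\theta=\hat\theta_0$ and $H^{(k)}=H_n^{(k)}(\hat\theta)$.

**B.1 Comparing the Flanks.** Let $\pi_t$ be the response law at offset $t_0-t$. Write its natural parameter as $a_0+a_1t+a_2t^2/2+\cdots$, and put $\kappa=\psi'''(a_0)a_1^3$, which is nonzero by assumption. Stationarity of the Fisher information at $t_0$ says that $2\psi''(a_0)a_1a_2=-\kappa$. Taylor expansion then gives

$$\mathrm{KL}(\pi_0\|\pi_t)=\frac{Jt^2}2-\frac{\kappa t^3}{12}+O(t^4),\qquad \mathrm{KL}(\pi_t\|\pi_0)=\frac{Jt^2}2+\frac{\kappa t^3}{12}+O(t^4),$$

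and $\sum_y\dot\pi_0\ddot\pi_0/\pi_0=\kappa/2$. In particular, $D_\pm'''(\theta_0)=\mp\kappa/2$. Since $D_-$ is the reflection of $D_+$ about $\theta_0$, equation B.1 gives

$$Z_n:=-\kappa H^{(3)}=\tfrac12\kappa^2B_n+o(n),\qquad \omega_n:=\frac{|H^{(5)}|+1}{n}=O(|B_n|/n)+o(1).$$

Let $\Delta_n(h)=G^0(\hat\theta+t_0+h)-G^0(\hat\theta-t_0-h)$. We claim that, as $n\to\infty$ and $h\to0$,

$$n^3\Delta_n(h)=(1+o(1))\frac{Z_n}{6J^3}+O(\omega_n). \tag{B.2}$$

Restrict $t=\theta-\hat\theta$ to $|t|\le\rho/2$, at exponentially small cost. The odd part of $H_n(\hat\theta+t)$ is

$$Q(t)=H^{(3)}t^3/6+O(|H^{(5)}||t|^5+n|t|^7).$$

For any odd function $\chi$, we have the exact identity $E_0\chi=-E_0[\chi\tanh Q]$. So if $|\chi|\le|t|^k$, then $|E_0\chi|\le C(|H^{(3)}|+\omega_n)n^{-(k+3)/2}$. By dominated convergence, $E_0t^4\sim3/(nJ)^2$ and $E_0t^6\sim15/(nJ)^3$. The same identity therefore gives

$$E_0t=-\frac{(1+o(1))H^{(3)}}{2n^2J^2}+O\Big(\frac{\omega_n}{n^2}\Big),\qquad E_0t^3=-\frac{(5+o(1))H^{(3)}}{2n^3J^3}+O\Big(\frac{\omega_n}{n^3}\Big).$$

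Now shift the offset defining $\pi_t$ by $h$, which changes its Taylor coefficients by $o(1)$. The two mirror-image stimuli have response laws $\pi_t$ and $\pi_{-t}$. Their predictive distributions are $\pi_0+u\pm z$, where

$$u=\tfrac12\ddot\pi_0E_0t^2+O(n^{-2}),\qquad z=\dot\pi_0E_0t+O\big((|H^{(3)}|+\omega_n)n^{-3}\big).$$

The divergences of these two distributions from $\pi_0$ differ by $2\sum_y uz/\pi_0+O(|z|n^{-2})$. Equation A.1 with $\pi=\pi_0$ thus gives

$$\Delta_n(h)=\Big(\frac\kappa6+o(1)\Big)E_0t^3-\Big(\frac\kappa2+o(1)\Big)E_0t\,E_0t^2+O\big((|H^{(3)}|+\omega_n)n^{-4}\big).$$

Substituting the moments, and using $-\frac5{12}+\frac14=-\frac16$, proves equation B.2.

**B.2 Locking On.** The zeros of $D_\pm$ are $\theta_0$ and $\theta_0\pm2t_0$. Since $t_0\ne\pi/2$, the only common zero is $\theta_0$. Hence, for each $\epsilon>0$, the mass outside $U_0$ is exponentially small at large times with $|B_n|\le(1-\epsilon)n$.

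At such times, equation A.5 gives $x_{n+1}=\hat\theta+s_{n+1}(t_0+o(1))$. The chosen stimulus is at least as informative as its mirror image, so equation B.2 gives

$$s_{n+1}Z_n\ge-C|B_n|/n-o(1). \tag{B.3}$$

Suppose that $B_n/n\to0$. Then $s_{n+1}Z_n\ge|Z_n|-o(1)$. The mode moves in one trial by $(\partial_\theta\log p+o(1))/(nJ)$, with the score evaluated at the new observation and at $\theta_0$. Also $H_n^{(4)}/n$ tends to a constant at $\theta_0$. Therefore, for a constant $c_4$,

$$Z_{n+1}-Z_n=\kappa\,\partial_\theta^3\log p-c_4\,\partial_\theta\log p+o(1).$$

The first two terms have total conditional mean $s_{n+1}\kappa^2/2+o(1)$. It follows that

$$|Z_{n+1}|\ge s_{n+1}Z_{n+1}\ge|Z_n|+\kappa^2/2-o(1)+\xi_{n+1},$$

with $\xi$ a bounded martingale difference. The strong law gives $\liminf|Z_n|/n\ge\kappa^2/2$, contradicting $Z_n=o(n)$.

So almost surely $\limsup|B_n|/n>0$. For each $\epsilon>0$, equation B.3 shows that at large times with $\epsilon\le|B_n|/n\le1-\epsilon$, the sign $s_{n+1}$ agrees with that of $B_n$. Thus $|B_n|/n$ rises to $1-\epsilon$ and never again falls more than $O(1/n)$ below it. Hence $B_n/n\to\pm1$.

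**B.3 The Exponent.** By symmetry, we may work on the event $B_n/n\to1$. Section A.2 applies with $x^*(\theta)=\theta+t_0$, the alias $\theta_1=\theta_0+2t_0$, and $\gamma=2$. Make two changes:

- Add to the definition of a good time that $\Delta_n(h)\ge c/n^2$ for $|h|\le c$. This eventually holds, by equation B.2.
- Redefine $w=w_1=n^2m_1/m_0$.

We check that lemma 2 remains true. For small $\rho$, we have $d_1(\hat\theta-t_0)\ge c$, because $t_0\neq\pi/2$. The stimulus $\hat\theta-t_0$ also maximizes $I_{\hat\theta}$. Comparing $x_{n+1}$ with it, by equations A.5 and A.6, gives

$$cm_1\le Cn^{-2}+Cm_1(d_1^2+1/n).$$

So $w\ge L$ implies $d_1\ge c$, which is part (a).

For $w\le L$, the proof of part (b) shows that the squared distance from $x_{n+1}$ to the nearer of $\hat\theta\pm t_0$ is at most $C(wd_1^2/n+n^{-2})$. If the nearer point is $\hat\theta+t_0$, this proves (b). Otherwise, comparison with the mirror image of $x_{n+1}$ gives $c/n^2\le Cm_1(d_1^2+1/n)$. Then $g_n\ge c$, and (b) again holds.

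The remaining arguments use equation 2.1 only through lemma 2 and the fact that $x^*(\theta)$ maximizes $I_\theta$. They therefore apply on our event, with the selection $\theta+t_0$ in lemma 4. The only difference is that Bayes' rule now multiplies $w$ by $(1+1/n)^2Z$. The explicit logarithms in equation A.4 and lemma 3d are doubled, and $1-\gamma_j$ becomes $2-\gamma=0$ in lemma 5 and section A.6.

We obtain $w_N=N^{o(1)}$, which is theorem 3b. Lemma 3 gives $\sum_{i\le N}|x_i-x^*|^2=O(\log N)$, which is theorem 3a. $\square$

## References

Blackwell, D., & Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics, 33*, 882–886.

Freise, F., Gaffke, N., & Schwabe, R. (2019). *Convergence of least squares estimators in the adaptive Wynn algorithm for a class of nonlinear regression models.* arXiv:1909.03763.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability, 14*, 502–525.

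Kontsevich, L., & Tyler, C. (1999). Bayesian adaptive estimation of psychometric slope and threshold. *Vision Research, 39*, 2729–2737.

Kujala, J. V. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli, 22*, 615–651.

Lai, T. L., & Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics, 7*, 1196–1221.

Lai, T. L., & Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete, 56*, 329–360.

Li, X., & Zhao, H. (2024). *Globally-optimal greedy experiment selection for active sequential estimation.* arXiv:2402.08602.

Lindley, D. (1956). On a measure of the information provided by an experiment. *Annals of Mathematical Statistics, 27*, 986–1005.

MacKay, D. (1992). Information-based objective functions for active data selection. *Neural Computation, 4*, 590–604.

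Paninski, L. (2005). Asymptotic theory of information-theoretic experimental design. *Neural Computation, 17*, 1480–1507.

Pázman, A., & Pronzato, L. (2014). Optimum design accounting for the global nonlinear behavior of the model. *Annals of Statistics, 42*, 1426–1451.

Rissanen, J. (1986). Stochastic complexity and modeling. *Annals of Statistics, 14*, 1080–1100.
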